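\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}

\title{A Pooling Approach To Learning Populations Under a Sampling Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner wants to learn how quality is distributed in a large population of agents. It sees an agent's quality only through noisy pulls, and it can afford $n$ pulls in total. When the agents are coins and each is flipped equally often, Wasserstein-1 error $\epsilon$ is known to require $\Omega(\epsilon^{-4}/\ln(1/\epsilon))$ flips. We show that the optimal budget over all sampling strategies is $\Theta(\epsilon^{-3})$.

More generally, for qualities in $[0,1]^d$, we prove that the minimax value of $\E W_p^p$ is of order $n^{-p/(d+2)}$ if $2p<d+2$, and $n^{-1/2}$ if $2p>d+2$. Thus, noise costs exactly two dimensions. Our algorithm, TP, attains these rates with a schedule fixed in advance and without knowing the noise law. At $2p=d+2$, our bounds differ by a factor $(\ln n)^{3/2}$.

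We then determine what adaptive sampling achieves when $2p<d+2$. Among populations with a given coarse histogram $f$, the minimax error is of order $\|f\|_{(d+2)/(d+2+p)}\,n^{-p/(d+2)}$. A second algorithm, S-TP, attains it without knowing $f$, whereas every fixed schedule can be worse by an unbounded factor.
\end{abstract}

\section{Introduction}
A marketplace with many sellers may want to know how reliability is spread among them before it sets a quality standard. A crowdsourcing platform faces the same question about its workers, and an examination board about its candidates. In each case, one inspection says little about the individual inspected, and every inspection costs money. The planner has to decide how many individuals to look at and how closely to look at each.

This problem is known as \emph{learning a population of parameters} \cite{lord,tian,vinayak}. In its basic form, the agents are coins whose biases are drawn from an unknown distribution, and we wish to estimate this distribution in Wasserstein-1 distance. The existing minimax theory considers $N$ coins that are flipped $t$ times each. Error $\epsilon$ then needs $N$ of order $\epsilon^{-2}$ and, up to a logarithm, the same order of $t$. The budget is therefore about $\epsilon^{-4}$, while estimating the mean alone takes only $\epsilon^{-2}$ flips. A planner, however, may sample agents unequally, and may choose whom to sample from what it has seen, as in an infinite-armed bandit \cite{lee,wang}. To our knowledge, the smallest sufficient budget was unknown even in this basic form.

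Our approach resembles an idea of Deva, Abhishek and Gujar \cite{deva}, who study subset selection under a constraint on average quality. They explore each agent only to a coarse accuracy, and certify the selected subset to a separate tolerance that is governed by the \emph{total} number of pulls in the subset. In other words, a pool can be known far better than any of its members. We describe an entire distribution by pooled averages, with one family of averages for each spatial scale. Coarse scales need many agents with few pulls each. Fine scales need many pulls per agent, but errors there are cheap to transport. A schedule with a common depth pays for both requirements on every agent, and a tiered schedule does not.

Let $D=d+2$, where $d$ is the dimension of the quality vector. We obtain the following results.
\begin{itemize}
\item We design Tiered Pooling (TP), which fixes its schedule in advance and solves one linear program. For $2p\ne D$, it reaches $W_p$ error $\epsilon$ with $O(\epsilon^{-\max\{D,2p\}})$ pulls under any sub-Gaussian noise (Theorem \ref{thm:tp}).
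\item We prove that no adaptive algorithm improves this order (Theorem \ref{thm:main}). On the line, the optimal budget is $\Theta(\epsilon^{-3})$ for $W_1$ and $\Theta(\epsilon^{-4})$ for $W_2$. The latter is also the order needed without any noise.
\item For $2p<D$, we design Screened Tiered Pooling (S-TP). It is minimax optimal, up to constants, on all classes of populations with a given coarse histogram simultaneously (Theorems \ref{thm:stp} and \ref{thm:main}).
\item We show that on these classes, the gain from adaptivity can be polynomial in the budget (Section \ref{sec:gap}).
\end{itemize}

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:fixed} and \ref{sec:adaptive} treat fixed and adaptive schedules. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} lists what remains open.

\section{Related Work}
\label{sec:related}
Without noise, the empirical measure of $n$ points in $[0,1]^d$ has $\E W_p^p=O(n^{-p/d})$ for $2p<d$ and $O(n^{-1/2})$ for $2p>d$ \cite{dereich,fournier,weed}; see \cite{singh} for minimax lower bounds. Our Lemma \ref{lem:transport} is a smooth version of the dyadic matching argument of \cite{dereich,fournier,weed}. For a density $f$ and $2p<d$, the error of the empirical measure scales with $\int f^{1-p/d}$ \cite{dobric,dereich}. The error of the best $n$-point approximation scales with $\|f\|_{d/(d+p)}$, by Zador's theorem \cite{graf}. Both expressions appear below with $d+2$ in place of $d$, the first for fixed schedules and the second for adaptive ones.

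With noise and a free choice of sample sizes, most work concerns a single number. Lee and Valiant \cite{lee} estimate the fraction of coins above a threshold under a gap assumption. Wang et al.\ \cite{wang} study the mean, maximum, median and trimmed mean. Nested simulation treats tail probabilities, quantiles and other nested expectations \cite{gileshaji,crepey,curvature}. From this literature we borrow the multilevel telescoping sum \cite{giles} and the antithetic difference \cite{bujok}. Giles, Nagapetyan and Ritter \cite{gnr} apply multilevel estimation to distribution functions and densities under smoothness assumptions. We assume no density, and we prove optimality among all strategies. Our screening step resembles the explore-then-optimize design of \cite{deva}, and is a form of Neyman's two-phase sampling \cite{neyman}. Our lower bounds use Assouad's method for adaptive measurements, as in \cite{arias}.

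Nearest to our problem are Tian, Kong and Valiant \cite{tian} and Vinayak et al.\ \cite{vinayak}. For $N$ coins with $t$ flips each, the latter prove a minimax $W_1$ lower bound of order $\max\{1/t,1/\sqrt{t\ln N}\}$, for $t$ up to a large fixed power of $N$. They also show that maximum likelihood attains it over a wide range of $t$. Together with the sampling error $N^{-1/2}$, this means that \emph{every} estimator with a common depth needs $Nt=\Omega(\epsilon^{-4}/\ln(1/\epsilon))$. TP improves on this by a polynomial factor. In general, the empirical measure of equally deep sample means has the guarantee $O(\epsilon^{-2-\max\{d,2p\}})$, with extra logarithms at $d=2p$. TP improves this guarantee whenever $d\le2p$. For $d>2p$, our contributions are the matching lower bound and the results for histogram classes.

\section{Population Learning With a Fixed Schedule}
\label{sec:fixed}
We first state the model. We then build the pooled averages, and turn them into a distribution through a linear program.

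\subsection{Model and Notations}
\begin{enumerate}
\item Fix $d\ge1$ and $p\ge1$. Let $D=d+2$ and $Q=[0,1]^d$, and let $\|\cdot\|$ be the maximum norm. Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and, where it appears, $d_0$.
\item There is an unlimited supply of i.i.d.\ agents. Each has a hidden observation law on $\mathbb R^d$. The mean $X\in Q$ of this law is the agent's \emph{quality}, and the distribution $\mu$ of $X$ is the \emph{population}.
\item A \emph{pull} returns an independent sample from the agent's law. Each coordinate is $1$-sub-Gaussian about its mean. Hence, the mean $\bar Y_t$ of $t$ pulls of one agent satisfies
\begin{equation}
\label{eq:tail}
\Pr(\|\bar Y_t-X\|>x)\le2d\,e^{-tx^2/2},\qquad \E\|\bar Y_t-X\|^q\le C_q\,t^{-q/2}\quad(q\ge1).
\end{equation}
\item In the \emph{coin model}, the coordinates of a pull are independent Bernoulli variables. In the \emph{Gaussian model}, a pull has law $\mathcal N(X,I_d)$. Our upper bounds hold for all laws in item 3, and our lower bounds hold in each of these two models.
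\item An algorithm makes at most $n$ pulls, each of a new or an old agent, and returns a distribution $\hat\mu$. It has a \emph{fixed schedule} if the number of pulls of each agent is chosen, possibly at random, before any observation.
\item The loss is $W_p^p(\hat\mu,\mu)$, the minimum of $\E\|U-V\|^p$ over couplings of $U\sim\hat\mu$ and $V\sim\mu$.
\item The \emph{level-$j$ cells} are the $2^{jd}$ dyadic cubes of side $2^{-j}$ that partition $Q$. We write $M_j$ for the number of these cells with positive $\mu$-mass.
\end{enumerate}

\subsection{Ensuring Accurate Pooled Averages}
Pooling removes noise from linear statistics. To benefit from it, we use histograms with smooth bins, which are nearly linear over short distances.

Let $b$ be the centered cubic B-spline. It is nonnegative, $C^2$ and supported on $[-2,2]$, and it satisfies
\[
\sum_{r\in\mathbb Z}b(x-r)=1,\qquad b(x)=\sum_{r=-2}^{2}g_r\,b(2x-r),\qquad (g_{-2},\ldots,g_2)=\tfrac18(1,4,6,4,1).
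\]
We set $g_r=0$ for $|r|>2$. Let $T:\mathbb R^d\to[-1,2]^d$ act on each coordinate as $\tanh x$ for $x<0$, as $x$ on $[0,1]$, and as $1+\tanh(x-1)$ for $x>1$. This map is $C^2$ and $1$-Lipschitz, has bounded second derivatives, and fixes $Q$. For $j\ge0$, define a grid and a vector-valued function by
\[
G_j=2^{-j}\mathbb Z^d\cap[-1-2^{1-j},\,2+2^{1-j}]^d,\qquad
\Phi_j(y)=\Big(\prod_{i=1}^d b\big(2^j(T(y)_i-z_i)\big)\Big)_{z\in G_j}.
\]
We use three properties.
\begin{itemize}
\item[(P1)] $\Phi_j(y)$ is a probability vector supported within distance $2^{1-j}$ of $T(y)$.
\item[(P2)] $\Phi_j=P_j\Phi_{j+1}$ for a Markov kernel $P_j$ from $G_{j+1}$ to $G_j$ that moves mass by at most $2^{-j}$.
\item[(P3)] Every second partial derivative of $\Phi_j$ has $\ell_1$ norm at most $C4^j$.
\end{itemize}
For (P2), send $z'$ to $z$ with probability $\prod_i g_{2^{j+1}(z'_i-z_i)}$. These probabilities sum to one, because the $g_r$ sum to one over even $r$ and also over odd $r$. Property (P3) follows from the chain rule, since at most $5^d$ entries are nonzero near any point.

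Our schedule has disjoint \emph{tiers} $\ell=0,\ldots,J$. Tier $\ell$ contains $N_\ell$ agents, each pulled $4^\ell$ times. For one such agent, let $\bar Y$ be the mean of its pulls. If $\ell\ge1$, let $\bar Y^1,\ldots,\bar Y^4$ be the means of the four quarters of its pulls. Its \emph{score} at level $j\le\ell$ is
\[
S_{j,\ell}=\begin{cases}\Phi_j(\bar Y)&\text{if }\ell=j,\\[2pt]
\Phi_j(\bar Y)-\frac14\sum_{i=1}^4\Phi_j(\bar Y^i)&\text{if }\ell>j.\end{cases}
\]
The pooled estimate at level $j$ is
\begin{equation}
\label{eq:pool}
\hat u_j=\sum_{\ell=j}^J\big(\text{average of }S_{j,\ell}\text{ over tier }\ell\big).
\end{equation}
Each quarter mean has the law of $\bar Y_{4^{\ell-1}}$, so the expectations telescope:
\[
\E\hat u_j=u_j:=\E\,\Phi_j(\bar Y_{4^J}).
\]
By (P2), we have $u_j=P_ju_{j+1}$.

\begin{lemma}
\label{lem:pool}
For $0\le j\le J$,
\[
\E\|\hat u_j-u_j\|_1\le C\Big(M_j\sum_{\ell=j}^J\frac{16^{\,j-\ell}}{N_\ell}\Big)^{1/2}.
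\]
\end{lemma}
\begin{proof}
Let $H$ be the union of the level-$j$ cells with positive mass, and let $\omega_z=(1+2^j\operatorname{dist}(z,H))^{d+1}$. Summing over the grid separately for each of these cells gives $\sum_{z\in G_j}1/\omega_z\le CM_j$.

Consider an agent in tier $\ell$. Put $\xi=2^j\|\bar Y-X\|$ if $\ell=j$, and $\xi=2^j\max_i\|\bar Y^i-X\|$ otherwise. By \eqref{eq:tail}, $\E\xi^q\le C_q2^{q(j-\ell)}$. The map $T$ is $1$-Lipschitz and fixes $X$, so by (P1), $S_{j,\ell}(z)$ vanishes unless $\|z-X\|\le2^{-j}(2+\xi)$. Since $X\in H$ almost surely, every such $z$ has $\omega_z\le(3+\xi)^{d+1}$.

If $\ell=j$, then $\|S_{j,\ell}\|_1=1$. If $\ell>j$, expand each $\Phi_j(\bar Y^i)$ around $\bar Y$. The linear terms cancel, so (P3) gives $\|S_{j,\ell}\|_1\le C\xi^2$. In both cases,
\[
\E\sum_z\omega_zS_{j,\ell}(z)^2\le\E\big[(3+\xi)^{d+1}\|S_{j,\ell}\|_1^2\big]\le C\,16^{\,j-\ell}.
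\]
The agents are independent, and hence $\sum_z\omega_z\operatorname{Var}\hat u_j(z)\le C\sum_{\ell\ge j}16^{j-\ell}/N_\ell$. Finally, by the Cauchy--Schwarz inequality,
\[
\E\|\hat u_j-u_j\|_1\le\sum_z\sqrt{\operatorname{Var}\hat u_j(z)}
\le\Big(\sum_z\frac1{\omega_z}\Big)^{1/2}\Big(\sum_z\omega_z\operatorname{Var}\hat u_j(z)\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Linear Program (LP)}
The vectors $\hat u_j$ can have negative entries and need not agree across levels. We reconcile them by solving
\begin{equation}
\label{eq:lp}
\boxed{\begin{aligned}
\min_{v_0,\ldots,v_J}\quad&L(v)=\sum_{j=0}^J2^{-jp}\|v_j-\hat u_j\|_1\\
\text{s.t.}\quad&v_J\text{ is a probability vector on }G_J,\\
&v_j=P_jv_{j+1}\qquad(0\le j<J).
\end{aligned}}
\end{equation}
This is an LP with $O(2^{Jd})$ variables, and $u=(u_0,\ldots,u_J)$ is feasible. The next lemma explains the objective. We identify a probability vector on $G_J$ with the corresponding measure.

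\begin{lemma}
\label{lem:transport}
Any two feasible points $v,v'$ of \eqref{eq:lp} satisfy
\[
W_p^p(v_J,v'_J)\le C\sum_{j=0}^J2^{-jp}\|v_j-v'_j\|_1.
\]
\end{lemma}
\begin{proof}
We build a coupling from level $J$ down to level $0$. At each point of $G_J$, pair as much mass of $v_J$ as possible with mass of $v'_J$. Move the unpaired mass of both measures to $G_{J-1}$ using $P_{J-1}$, keeping track of its origin. Pair again at each point, and continue in this way.

Pairing does not change the difference between the two unpaired measures. So this difference is $v_j-v'_j$ at level $j$, and each side has unpaired mass $\frac12\|v_j-v'_j\|_1$ after that level. Thus, the mass paired at a level $j<J$ is at most $\|v_{j+1}-v'_{j+1}\|_1$. It has moved by at most $\sum_{i\ge j}2^{-i}=2^{1-j}$, so the paired origins are within $2^{2-j}$ of each other. Pairing at level $J$ costs nothing. The mass left after level $0$ is at most $\|v_0-v'_0\|_1$, and we pair it arbitrarily, at distance at most $7$. Adding these costs proves the lemma.
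\end{proof}

\subsection{Tiered Pooling (TP)}
TP takes a budget $n\ge4$ and a parameter $d_0\in[0,d]$. The default is $d_0=d$. A smaller value suits populations that lie on an unknown set of lower dimension. The steps are as follows.
\begin{enumerate}
\item Set $D_0=d_0+2$, $\beta=D_0/2-p$, $\beta'=\max\{\beta,-1\}$ and $J=\lfloor\log_2(n/4)/\max\{D_0,2p\}\rfloor$.
\item For $0\le j\le J$, set $\lambda_j=2^{\beta'j}/\sum_{i=0}^J2^{\beta'i}$ and $N_j=\lceil n\lambda_j/(2\cdot4^j)\rceil$.
\item For each $j$, pull $N_j$ new agents $4^j$ times each. Compute the estimates \eqref{eq:pool}.
\item Solve \eqref{eq:lp}, project the atoms of $v_J$ coordinatewise onto $Q$, and return the result.
\end{enumerate}
Since $4^J\le n/4$, the number of pulls is at most $n/2+\frac43\cdot4^J\le n$.

\begin{theorem}
\label{thm:tp}
Suppose that $M_j\le A\,2^{jd_0}$ for all $j\ge0$. Then TP satisfies
\[
\E W_p^p(\hat\mu,\mu)\le C\sqrt A\cdot
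\begin{cases}
n^{-p/D_0}&\text{if }2p<D_0,\\
n^{-1/2}(\ln n)^{3/2}&\text{if }2p=D_0,\\
n^{-1/2}&\text{if }2p>D_0.
\end{cases}
\]
Every population meets the assumption with $d_0=d$ and $A=1$. If $d_0=d$ and $2p<D$, then TP uses at most $Cn^{1-\gamma}$ agents, where $\gamma=\min\{D/2-p,1\}/(2D)$.
\end{theorem}
\begin{proof}
Couple $X$ with a grid point drawn from $\Phi_J(\bar Y_{4^J})$. By (P1) and \eqref{eq:tail},
\[
W_p^p(u_J,\mu)\le\E\big(2^{1-J}+\|\bar Y_{4^J}-X\|\big)^p\le C2^{-Jp}\le Cn^{-p/\max\{D_0,2p\}}.
\]
This is within the claimed bound, since $A\ge M_0=1$. If $v$ solves \eqref{eq:lp}, then Lemma \ref{lem:transport} gives
\[
W_p^p(v_J,u_J)\le C\big(L(v)+L(u)\big)\le2C\,L(u).
\]
Projection onto $Q$ cannot increase the distance to $\mu$. So, by the triangle inequality, it suffices to bound $\E L(u)$.

As $\beta'\ge-1$, we have $\lambda_j/\lambda_\ell\le2^{\ell-j}$ for $\ell\ge j$. Therefore,
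\[
\sum_{\ell\ge j}\frac{16^{\,j-\ell}}{N_\ell}\le\frac{2\cdot4^j}{n\lambda_j}\sum_{\ell\ge j}4^{j-\ell}\frac{\lambda_j}{\lambda_\ell}\le\frac{4\cdot4^j}{n\lambda_j},
\]
and Lemma \ref{lem:pool} yields
\[
\E L(u)\le C\sqrt{A/n}\;\sum_{j=0}^J2^{\beta j}\lambda_j^{-1/2}.
\]
If $\beta>0$, then $\lambda_j\ge c2^{-\beta(J-j)}$, and the sum is at most $C2^{\beta J}\le Cn^{1/2-p/D_0}$. If $\beta=0$, the sum equals $(J+1)^{3/2}$. If $\beta<0$, then $\lambda_j\ge c2^{\beta'j}$ and $\beta\le\beta'<0$, so the sum is at most $C\sum_j2^{\beta'j/2}\le C$.

For the last claim, $\beta>0$ gives $\lambda_j4^{-j}\le2^{-\beta(J-j)}4^{-j}\le2^{-\min\{\beta,1\}J}\le Cn^{-2\gamma}$. Hence, $\sum_jN_j\le(J+1)(1+Cn^{1-2\gamma})\le Cn^{1-\gamma}$.
\end{proof}

\section{Population Learning With an Adaptive Schedule}
\label{sec:adaptive}
A fixed schedule spends pulls on each region in proportion to its mass. We now show how to do better when the population is uneven. Throughout this section, $2p<D$.

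\subsection{Additional Notations}
\begin{itemize}
\item A \emph{level-$k$ histogram} is a probability density $f$ on $Q$ that has a constant value $f_I$ on each level-$k$ cell $I$.
\item $\PP(f)$ is the class of all populations with $\mu(I)=\int_If$ for each level-$k$ cell $I$. They are arbitrary inside the cells. The level $k$ is regarded as part of the description of $f$.
\item Let $a=D/(D+p)$. We write $\|f\|_a=(\int f^a)^{1/a}$ for a function, and $\|w\|_a=(\sum_Iw_I^a)^{1/a}$ for a nonnegative vector. Note that $1/a=1+p/D$ and $1-ap/D=a$.
\item With $\gamma$ as in Theorem \ref{thm:tp}, let $\rho=\min\{(1+\gamma)p/D,\,1/2\}$ and $\kappa=(\rho-p/D)/(2D)$. Then $0<\kappa\le1/(4D)$. We have not optimized $\kappa$.
\end{itemize}

\subsection{Screened Tiered Pooling (S-TP)}
S-TP first explores many agents equally to sort them into groups. It then divides the remaining budget among the groups. Let $K=\lfloor\kappa\log_2n\rfloor$ and $h=2^{-K}$. For a level-$K$ cell $I$, let $I^+$ be the closed cube with the same center and side $3h$.
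\begin{enumerate}
\item \textbf{Screen.} Let $t_0=\lceil2h^{-2}\ln(2dn^2)\rceil$ and $N=\lfloor n/(2t_0)\rfloor$. Pull $N$ agents $t_0$ times each. Label each agent by the level-$K$ cell that contains the projection of its sample mean onto $Q$. Let $N_I$ be the number of agents with label $I$, and let $\hat w_I=N_I/N$.
\item \textbf{Allocate.} Give group $I$ the budget $n_I=\frac n2\,\hat w_I^a/\sum_{I'}\hat w_{I'}^a$.
\item \textbf{Pool.} For each nonempty group $I$, map $I^+$ onto $Q$ by translation and scaling. Treat the image of the mean of $h^{-2}$ fresh pulls as one pull. Run TP on the group, with $d_0=d$ and with the largest integer budget $m_I\in[4,n_Ih^2]$ for which it needs at most $N_I$ agents. Map its output back to obtain $\hat\mu_I$. If no such budget exists, set $m_I=1$ and let $\hat\mu_I$ be the point mass at the center of $I$.
\item Return the projection of $\sum_I\hat w_I\hat\mu_I$ onto $Q$.
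\end{enumerate}
Steps 1 and 3 each use at most $n/2$ pulls.

\subsection{Error Analysis of S-TP}
\begin{theorem}
\label{thm:stp}
There is $n_0=n_0(d,p)$ such that the following holds for $n\ge n_0$. For every $k$ with $2^k\le n^\kappa$, every level-$k$ histogram $f$ and every $\mu\in\PP(f)$, S-TP satisfies
\[
\E W_p^p(\hat\mu,\mu)\le C\,\|f\|_a\,n^{-p/D}.
\]
\end{theorem}
\begin{proof}
We first split the error into a main term and a remainder. We then bound the main term by $\|f\|_an^{-p/D}$, and show that the remainder is no larger in order.

\textbf{Splitting the error.} For the analysis only, if an agent has label $I$ but $X\notin I^+$, we relabel it by the cell that contains $X$. By \eqref{eq:tail}, this happens to a given agent with probability at most $n^{-2}$. The loss is at most $1$, so relabeling changes the expected loss by at most $1/n$.

Let $w_I$ be the probability of label $I$ after relabeling, and let $\mu_I$ be the law of $X$ given this label. Then $\mu=\sum_Iw_I\mu_I$, the measure $\mu_I$ is supported on $I^+$, and $w_I\le\mu(I^+)$. Given all labels, the agents in group $I$ are i.i.d.\ with population $\mu_I$. Their fresh pulls, after averaging and scaling, are $\frac13$-sub-Gaussian about the scaled quality. Thus, Theorem \ref{thm:tp} applies to each group.

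The bound on the number of agents in that theorem gives $m_I\ge c\min\{n_Ih^2,N_I^{1+\gamma}\}$. This includes the case $m_I=1$, in which the minimum is bounded by a constant. For each nonempty group, it follows that
\[
\E\big[W_p^p(\hat\mu_I,\mu_I)\mid\text{labels}\big]\le Ch^pm_I^{-p/D}\le C\big((h^d/n_I)^{p/D}+N_I^{-\rho}\big).
\]
Summing over nonempty groups and using the definition of $n_I$, we get
\[
\sum_I\hat w_I(h^d/n_I)^{p/D}=(2h^d/n)^{p/D}\|\hat w\|_a,\qquad
\sum_I\hat w_IN_I^{-\rho}=N^{-\rho}\sum_I\hat w_I^{1-\rho}\le h^{-d}N^{-\rho}.
\]
Let $\mu'=\sum_I\hat w_I\mu_I$. Mixing the couplings of the groups gives $W_p^p(\hat\mu,\mu')\le\sum_I\hat w_IW_p^p(\hat\mu_I,\mu_I)$. Moreover,
\[
\E W_p^p(\mu',\mu)\le\E\|\hat w-w\|_1\le h^{-d/2}N^{-1/2}\le h^{-d}N^{-\rho}.
\]
Since $a<1$, the map $w\mapsto\|w\|_a$ is concave on nonnegative vectors, so $\E\|\hat w\|_a\le\|w\|_a$. Altogether,
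\begin{equation}
\label{eq:split}
\E W_p^p(\hat\mu,\mu)\le C(h^d/n)^{p/D}\|w\|_a+Ch^{-d}N^{-\rho},
\end{equation}
where the last term also absorbs the $1/n$ from relabeling.

\textbf{Bounding the main term.} Each $I^+$ meets at most $5^d$ level-$K$ cells, and each such cell meets at most $5^d$ of the cubes $I^+$. As $x^a$ is subadditive, $\sum_Iw_I^a\le5^d\sum_I\mu(I)^a$. We have $k\le K$. By concavity, the last sum is largest when the mass of each level-$k$ cell is divided equally among its level-$K$ cells. Hence, it is at most $h^{d(a-1)}\int f^a$. Since $(1-a)/a=p/D$, we obtain
\[
\|w\|_a\le Ch^{-dp/D}\|f\|_a.
\]
So the first term of \eqref{eq:split} is at most $C\|f\|_an^{-p/D}$.

\textbf{Bounding the remainder.} Since $f\le h^{-d}$, we have $\int f^a\ge h^{d(1-a)}$, and therefore $\|f\|_a\ge h^{dp/D}\ge h^d$. For $n\ge n_0$, we have $N\ge cnh^2/\ln n$. Using $\rho\le1/2$ and $h\ge n^{-\kappa}$,
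\[
\frac{h^{-d}N^{-\rho}}{\|f\|_a\,n^{-p/D}}\le Ch^{-(2d+1)}n^{-2D\kappa}\sqrt{\ln n}\le Cn^{-3\kappa}\sqrt{\ln n}\le C.\qedhere
\]
\end{proof}

\section{Lower Bounds}
\label{sec:lower}
We now fix either the coin model or the Gaussian model. For a class $\PP$ of populations, let
\[
R_n(\PP)=\inf\sup_{\mu\in\PP}\E W_p^p(\hat\mu,\mu),
\]
where the infimum is over all algorithms with budget $n$. The algorithm may know both the model and the class. We define $R_n^{\rm fix}(\PP)$ in the same way for fixed schedules. Let $Q_0=Q$ in the Gaussian model and $Q_0=[\frac14,\frac34]^d$ in the coin model. We may assume that new agents are taken in order, so that only the first $n$ agents are ever pulled.

\subsection{Hard Populations}
Choose finitely many cubes in $Q_0$ with disjoint interiors, and call them \emph{sites}. Site $s$ has center $z_s$, side $r_s$ and mass $m_s>0$. Let $\mu_0$ be a measure on $Q$ of mass $1-\sum_sm_s$ that gives no mass to the interior of any site. For a sign vector $\sigma$, define
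\[
\mu_\sigma=\mu_0+\sum_sm_s\,\delta_{z_s+\sigma_sr_se_1/4},
\]
where $e_1$ is the first coordinate vector.

\begin{lemma}
\label{lem:sites}
Let $\sigma$ be uniformly random. For any algorithm, let $n_s$ be the expected number of pulls of agents from site $s$. Then
\[
\E W_p^p(\hat\mu,\mu_\sigma)\ge c\sum_sm_sr_s^p\,\big(1-r_s\sqrt{n_s}\big)_+.
\]
We always have $\sum_sn_s\le n$. For a fixed schedule, we also have $n_s\le nm_s$.
\end{lemma}
\begin{proof}
Let $z_s^+=z_s+r_se_1/4$, and let $B_s$ be the open ball of radius $r_s/8$ around $z_s^+$. Set $\hat\sigma_s=1$ if $\hat\mu(B_s)\ge m_s/2$, and $\hat\sigma_s=-1$ otherwise. Consider any transport plan from $\mu_\sigma$ to $\hat\mu$.

If $\sigma_s=1$ and $\hat\sigma_s=-1$, then mass at least $m_s/2$ starts at $z_s^+$ and ends outside $B_s$. If $\sigma_s=-1$ and $\hat\sigma_s=1$, then mass at least $m_s/2$ ends in $B_s$, while $\mu_\sigma$ has no mass at distance less than $r_s/4$ from $z_s^+$. In both cases, this mass travels at least $r_s/8$. Any part of the plan is counted at most once by its origin and once by its destination. Hence,
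\begin{equation}
\label{eq:hamming}
W_p^p(\hat\mu,\mu_\sigma)\ge\frac14\sum_sm_s(r_s/8)^p\,\mathbf 1\{\hat\sigma_s\ne\sigma_s\}.
\end{equation}

Add to the transcript the site of each of the first $n$ agents, or its exact quality if it comes from $\mu_0$. The law of this information does not depend on $\sigma$. Given it, flipping $\sigma_s$ affects only the pulls of agents from site $s$. The KL divergence of one such pull is $r_s^2/8$ in the Gaussian model. In the coin model, it is at most $(r_s/2)^2/(3/16)\le2r_s^2$.

Let $V_s$ be the number of these pulls. By the chain rule, the KL divergence from the transcript under $\sigma$ to the transcript with $\sigma_s$ flipped is at most $2r_s^2\E_\sigma V_s$. By Pinsker's inequality, their total variation distance is at most $r_s\sqrt{\E_\sigma V_s}$. Averaging over $\sigma$ and using Jensen's inequality, we get
\[
\Pr(\hat\sigma_s\ne\sigma_s)\ge\tfrac12\big(1-r_s\sqrt{n_s}\big)_+.
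\]
Together with \eqref{eq:hamming}, this proves the bound. The budget gives $\sum_sn_s\le n$. A fixed schedule is independent of the agents' sites, which gives $n_s\le nm_s$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $f$ be a level-$k$ histogram that vanishes outside $Q_0$, and let $n\ge2^{2kD}$. With $a=D/(D+p)$, for every $p\ge1$,
\[
R_n(\PP(f))\ge c\,\|f\|_a\,n^{-p/D}.
\]
If $2p<D$, then also
\[
R_n^{\rm fix}(\PP(f))\ge c\,n^{-p/D}\int f^{1-p/D}.
\]
\end{theorem}
\begin{proof}
Here we write $h=2^{-k}$. In both parts, we assign a target side $\bar r_I$ to each level-$k$ cell with $f_I>0$, and we \emph{keep} the cell if $\bar r_I\le h$. A kept cell is divided into sites of dyadic side $r_I\in(\bar r_I/2,\bar r_I]$, each of mass $f_Ir_I^d$. The measure $\mu_0$ has density $f$ on the other cells. Then every $\mu_\sigma$ belongs to $\PP(f)$.

\textbf{Adaptive schedules.} Let $Z=\int f^a$, $\theta=(Z/(8n))^{1/D}$ and $\bar r_I=\theta f_I^{-1/(D+p)}$. A cell that is not kept has $f_I^a<(\theta/h)^D\le Z/8$. So the kept cells contribute at least $Z/2$ to $\int f^a$, and
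\[
\Gamma:=\sum_sr_s^{-2}=\sum_{I\text{ kept}}h^dr_I^{-D}\ge\theta^{-D}Z/2=4n.
\]
A site in cell $I$ satisfies $m_sr_s^p=f_Ir_I^{D+p}r_s^{-2}\ge(\theta/2)^{D+p}r_s^{-2}$. By Lemma \ref{lem:sites} and the Cauchy--Schwarz inequality, the risk is at least
\[
c\,\theta^{D+p}\sum_s\big(r_s^{-2}-r_s^{-1}\sqrt{n_s}\big)\ge c\,\theta^{D+p}\big(\Gamma-\sqrt{\Gamma n}\big)\ge c\,\theta^{D+p}n.
\]
The last expression is a constant multiple of $Z^{1+p/D}n^{-p/D}=\|f\|_an^{-p/D}$.

\textbf{Fixed schedules.} Let $\bar r_I=(4nf_I)^{-1/D}$. Every site has $r_s^2n_s\le nf_Ir_I^D\le1/4$. By Lemma \ref{lem:sites}, the risk is at least
\[
c\sum_{I\text{ kept}}h^df_I\bar r_I^{\,p}\ge c\,n^{-p/D}\sum_{I\text{ kept}}h^df_I^{1-p/D}.
\]
A cell that is not kept has $f_I<1/(4nh^D)\le h^D/4$. Since $1-p/D>1/2$, this gives $f_I^{1-p/D}\le h^{D/2}/2$. On the other hand, $f\le h^{-d}$ implies $\int f^{1-p/D}\ge h^{dp/D}\ge h^{D/2}$. So the kept cells contribute at least half of the integral.
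\end{proof}

\subsection{Optimality of TP and S-TP}
We write $\asymp$ for equality up to factors that depend only on $d$ and $p$.

\begin{theorem}
\label{thm:main}
In both the coin model and the Gaussian model, the following hold.
\begin{enumerate}
\item Let $\PP$ be the class of all populations on $Q$, and let $n\ge4$. If $2p\ne d+2$, then
\[
R_n(\PP)\asymp R_n^{\rm fix}(\PP)\asymp n^{-p/\max\{d+2,\,2p\}}.
\]
If $2p=d+2$, both risks lie between $cn^{-1/2}$ and $Cn^{-1/2}(\ln n)^{3/2}$.
\item Let $2p<d+2$, $n\ge n_0$ and $2^k\le n^\kappa$. For every level-$k$ histogram $f$ that vanishes outside $Q_0$,
\[
R_n(\PP(f))\asymp\|f\|_{(d+2)/(d+2+p)}\;n^{-p/(d+2)}.
\]
S-TP attains this order without knowing $f$ or $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{thm:tp} and \ref{thm:stp}. The lower bound in part 2 is Theorem \ref{thm:lower}, which applies because $\kappa\le1/(4D)$.

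For part 1, apply Theorem \ref{thm:lower} to the uniform density on $[\frac14,\frac34]^d$, with $k=2$. This gives $R_n(\PP)\ge cn^{-p/D}$ for $n\ge2^{4D}$, and smaller $n$ follow because $R_n$ is nonincreasing.

It remains to prove $R_n(\PP)\ge cn^{-1/2}$. Let $\eta=1/(8\sqrt n)$. Consider the two populations that put mass $\frac12\pm\eta$ at $(\frac14,\ldots,\frac14)$ and the rest at $(\frac34,\ldots,\frac34)$. Their $W_p^p$ distance is $2\eta\,2^{-p}$. Even if the first $n$ qualities are revealed, the KL divergence is at most $32n\eta^2=1/2$, so the total variation distance is at most $1/2$. Under one of the two populations, the $W_p$ error is therefore at least half of their $W_p$ distance with probability at least $1/4$.
\end{proof}

For $d=p=1$, part 1 gives the budget $\Theta(\epsilon^{-3})$, and part 2 gives the error $\|f\|_{3/4}\,n^{-1/3}$.

TP is also nearly optimal for populations with at most $A$ atoms, however close the atoms are. With $d_0=0$, Theorem \ref{thm:tp} gives $\E W_1\le C\sqrt{A/n}\,(\ln n)^{3/2}$. Conversely, if $n\ge CA^{1+2/d}$, then $Q_0$ has room for $A$ sites of side $r=\sqrt{A/(4n)}$ and mass $1/A$. Lemma \ref{lem:sites} then gives the lower bound $cr(1-r\sqrt{n/A})$, which is of order $\sqrt{A/n}$.

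\subsection{Gain From Adaptivity}
\label{sec:gap}
For $2p<D$, adaptivity gains only a constant factor over the class of all populations. The following example shows that its gain on histogram classes is unbounded.

Let $k\ge2$, $h=2^{-k}$ and $\zeta=h^{dp/D}$. Let $f$ spread mass $\zeta$ uniformly on $[\frac14,\frac34]^d$, and mass $1-\zeta$ uniformly on one level-$k$ cell inside this cube. Then
\[
\int f^a\le\zeta^a+h^{d(1-a)}=2\zeta^a,\qquad\int f^{1-p/D}\ge c\,\zeta^{1-p/D}.
\]
For $n\ge n_0$ and $2^k\le n^\kappa$, Theorems \ref{thm:stp} and \ref{thm:lower} give
\[
\frac{R_n^{\rm fix}(\PP(f))}{R_n(\PP(f))}\ge c\,\zeta^{-p/D}=c\,2^{kdp^2/D^2}.
\]
At $k=\lfloor\kappa\log_2n\rfloor$, this grows as a positive power of $n$. A fixed schedule spends most of its pulls on the crowded cell even when it knows $f$, whereas S-TP moves a constant fraction of them to the rare agents.

\section{Conclusion and Future Work}
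\label{sec:concl}
Pooling agents at several depths learns a population of coins with $\Theta(\epsilon^{-3})$ flips, and no adaptive strategy needs fewer in order. For $2p\ne d+2$, a budget of $n$ noisy pulls in dimension $d$ has the same minimax rate as $n$ exact samples in dimension $d+2$. For $2p<d+2$, one round of screening also gives the optimal dependence on the coarse shape of the population.

Three questions remain open. First, we have not determined the logarithmic factor at $2p=d+2$, which includes $W_2$ in the plane. Second, our histogram lower bound for coins requires biases away from $0$ and $1$. Near these endpoints the noise is smaller, and we expect a variance-weighted formula. Third, Zador's theorem has an exact limiting constant, and we do not know whether part 2 of Theorem \ref{thm:main} has one as well.

\end{document}
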